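\documentclass[DIV=12]{scrartcl}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Cost}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\interior}{int}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\inp}[2]{\langle #1\,|\,#2\rangle}

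\title{Sharp convergence rates for regularized unbalanced optimal transport: a short proof in the discrete case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Nenna, Pegon and Tocquec states that, on finite spaces, the entropic plans of unbalanced optimal transport converge at rate $\sqrt\eps$ as the regularization $\eps$ vanishes. We give a short proof under the same assumptions, based on the fact that $u-v$ and $\log u-\log v$ have the same signs. A few more lines give the optimal rate $\eps\log(1/\eps)$ for both plans and potentials. The rate $\eps$, which those authors state for the potentials, holds if and only if the limit is strictly complementary.
\end{abstract}

\tableofcontents

\section*{Notations}

\begin{itemize}
\item $\inp{\cdot}{\cdot}$ and $\norm{\cdot}$ are the Euclidean inner product and norm, and $\norm{\cdot}_1$ is the $\ell^1$ norm.
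\item The logarithm, the sign and the relations $\succeq$, $\succ$ are applied to vectors entry by entry.
\item $B^*$ is the adjoint of a linear map $B$, and $\ran B^*$ is the range of $B^*$. For a convex function $f$, we write $f^*$ for its Legendre transform and $\dom f=\{f<+\infty\}$.
\item $a(\eps)\lesssim b(\eps)$ means $a(\eps)\le Cb(\eps)$ for all small $\eps>0$, where $C$ depends on the data of the problem but not on $\eps$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.
\end{itemize}

\section{Introduction}

Let $\X,\Y$ be nonempty finite sets and let $c:\X\times\Y\to\R_+$ be a cost. In unbalanced optimal transport \cite{CPSV,LMS}, the pair $A\gamma$ of marginals of a plan $\gamma$ is penalized by a convex function $\F$ instead of being prescribed. Typically $\F$ is a divergence from two given measures. With an entropic term of weight $\eps\ge0$, the problem reads
\begin{equation}\label{UOT}
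\boxed{\inf_{\gamma\succeq0}\ \Cost_\eps(\gamma),\qquad \Cost_\eps(\gamma)=\inp c\gamma+\F(A\gamma)+\eps\Ent(\gamma).}\tag{$\mathrm{UOT}_\eps$}
\end{equation}
As $\eps\to0$, its solution $\gamma(\eps)$ tends to the unregularized solution $\bar\gamma$ of least entropy, and the dual solution $\xi(\eps)$ tends to the unregularized dual solution $\bar\xi$. We are interested in the speed of convergence.

For linear programs, which include balanced transport, the primal convergence is exponentially fast. This was proved by Cominetti and San Mart\'in \cite{CSM} and made explicit by Weed \cite{Weed}. Karumanchi, Rioux and Goldfeld \cite{KRG} extended the exponential rate to concave quadratic programs, and showed that it can fail for convex ones. The closest work to ours is that of Nenna, Pegon and Tocquec \cite{NPT}, whose main theorem is the bound $\norm{\gamma(\eps)-\bar\gamma}\lesssim\sqrt\eps$ for \eqref{UOT} \cite[Theorem~4.6]{NPT}. Their argument, the only earlier one we know of, follows \cite{CSM}. It derives a differential equation for $\xi(\eps)$, analyses the rescaled error $(\xi(\eps)-\bar\xi)/\eps$, bounds $\dot\xi$ and $\dot\gamma$ through two auxiliary least-squares problems, and integrates.

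Here we recover this theorem, with a better rate, without differentiating in $\eps$ and without any estimate on the dual trajectory.

\begin{theoremA}[Short form of Theorem~\ref{thm:primal}]
Under the assumptions of \cite{NPT},
\[\norm{\gamma(\eps)-\bar\gamma}\lesssim\eps\log(1/\eps)\lesssim\sqrt\eps.\]
\end{theoremA}

For the potentials, \cite[Theorem~4.5]{NPT} states that $\norm{\xi(\eps)-\bar\xi}\lesssim\eps$ under the same assumptions. This is false in general, even when $\X$ and $\Y$ are singletons (Section~\ref{sec:examples}). The proof of \cite[Proposition~4.2]{NPT}, on which both rates of that paper rely, uses that $\bar\gamma$ is positive wherever the dual constraint is saturated. This property, called \emph{strict complementarity}, does not follow from the assumptions. The correct statement is a consequence of the primal analysis.

\begin{theoremB}[Short form of Theorem~\ref{thm:dual}]
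Under the same assumptions, the errors $\norm{\xi(\eps)-\bar\xi}$ and $\norm{\gamma(\eps)-\bar\gamma}$ are both $O(\eps)$ if strict complementarity holds. Otherwise both are of exact order $\eps\log(1/\eps)$.
\end{theoremB}

The obstacle to a direct proof of Theorem~A is that $\Cost_0$ is constant along directions that preserve the marginals and the transport cost. We remove it by comparing $\gamma(\eps)$ with another point $\gamma(\eta)$ of the trajectory. The vector $\log\gamma(\eps)-\log\gamma(\eta)$ is orthogonal to these directions, and it has the same signs as $\gamma(\eps)-\gamma(\eta)$. Since there are finitely many sign vectors, the chords of the trajectory stay at a uniformly positive angle from the flat directions.

The ingredients are classical. The sign observation underlies uniqueness in Birch's theorem and its generalizations, see \cite{MFR}. Its quantitative form, Lemma~\ref{lem:sign}, is a version of the bound of Stewart \cite{Stewart} and Todd \cite{Todd} on scaled projections. Playing a growth estimate for the cost against the modulus of continuity of the entropy is the method of \cite{Weed} for linear programs. Our contribution is to combine them along the trajectory. The proofs quote only textbook calculus and convex analysis.

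\paragraph{Outline of the paper.}
Section~\ref{sec:setting} contains the assumptions and the optimality conditions. Section~\ref{sec:convergence} bounds the primal error by the excess cost, which already gives the rate $\sqrt\eps$. The sharp rates are derived in Section~\ref{sec:asymptotics}, and Section~\ref{sec:examples} gives two examples in which the logarithm is present.

\section{Discrete unbalanced optimal transport}\label{sec:setting}

\subsection{The setting}

Put $I=\X\times\Y$ and $E=\R^\X\oplus\R^\Y$. The map $A:\R^I\to E$ sends a matrix to its row and column sums, so that $A^*(\varphi,\psi)=(\varphi_x+\psi_y)_{(x,y)\in I}$. For $\gamma\succeq0$, the entropy is
\[\Ent(\gamma)=\sum_{i\in I}h(\gamma_i),\qquad h(t)=t\log t-t,\quad h(0)=0.\]
It is continuous, strictly convex, coercive and bounded below by $-\abs I$. The dual of \eqref{UOT} is
\[
\inf_{\xi\in E}\ \F^*(-\xi)+\eps\sum_{i\in I}e^{(A^*\xi-c)_i/\eps}\quad\text{if }\eps>0,
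\qquad
\inf_{A^*\xi\preceq c}\F^*(-\xi)\quad\text{if }\eps=0.
\]
Throughout the paper, $\F:E\to\R\cup\{+\infty\}$ satisfies the assumptions of \cite{NPT}:
\begin{itemize}[leftmargin=3.5em]
\item[(H$_0$)] $\F$ is proper, convex and lower semi-continuous;
\item[(H$_1$)] $\F(p)<+\infty$ for all $p\succeq0$ close enough to $0$;
\item[(H$_2$)] $\F(p)/\norm p\to+\infty$ as $\norm p\to+\infty$;
\item[(H$_3$)] $\F^*$ is strongly convex at each $\zeta\in\dom\F^*$: near $\zeta$, it exceeds a supporting affine function at $\zeta$ by at least a positive multiple of $\norm{\cdot-\zeta}^2$;
\item[(H$_4$)] $\F^*$ is of class $\mathcal C^2$ in the interior of its domain.
\end{itemize}
By (H$_0$) and (H$_2$), each function $\F-\inp\zeta\cdot$ attains a finite minimum, so $\F^*$ is finite on $E$. Hence (H$_3$) and (H$_4$) say that $\F^*$ is $\mathcal C^2$ on $E$ with positive definite Hessian. In particular it is strictly convex.

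\subsection{Optimality conditions}

We use two standard facts about proper, convex, lower semi-continuous functions \cite[Theorems~23.5, 23.8 and 23.9]{Roc}.
\begin{enumerate}[(a)]
\item The relations $\zeta\in\partial f(p)$, $p\in\partial f^*(\zeta)$ and $f(p)+f^*(\zeta)=\inp\zeta p$ are equivalent.
\item If $A$ maps some point of $\interior\dom G$ into $\interior\dom\F$, then $\partial(G+\F\circ A)(\gamma)=\partial G(\gamma)+A^*\partial\F(A\gamma)$ for every $\gamma$.
\end{enumerate}

\begin{proposition}\label{prop:kkt}
For $\eps>0$, the primal and dual problems have unique solutions $\gamma(\eps)$ and $\xi(\eps)$. For $\eps=0$, there is a unique primal solution $\bar\gamma$ of least entropy and a unique dual solution $\bar\xi$. With the slack variable $\kappa=c-A^*\bar\xi$, they satisfy
\begin{align}
A\bar\gamma&=\nabla\F^*(-\bar\xi),&\kappa&\succeq0,&\inp\kappa{\bar\gamma}&=0,\label{kkt0}\\
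A\gamma(\eps)&=\nabla\F^*(-\xi(\eps)),&\gamma(\eps)&\succ0,&\eps\log\gamma(\eps)&=A^*(\xi(\eps)-\bar\xi)-\kappa.\label{kkt}
\end{align}
\end{proposition}

\begin{proof}
Let $\eps\ge0$. On $\R_+^I$ the function $\Cost_\eps$ is convex, lower semi-continuous and finite at $0$. It is coercive by (H$_2$), since $\norm{A\gamma}_1=2\norm\gamma_1$ there. Its minimizers thus form a nonempty compact convex set, and the claims of primal uniqueness follow from the strict convexity of $\Ent$.

Let $G=\inp c\cdot+\eps\Ent$ on $\R_+^I$ and $G=+\infty$ elsewhere. The dual problem is the minimization of $\F^*(-\xi)+G^*(A^*\xi)$. By (H$_1$), a plan with small positive entries satisfies the condition in (b). So for each primal solution $\gamma$ there is $\xi$ with
\[-\xi\in\partial\F(A\gamma),\qquad A^*\xi\in\partial G(\gamma).\]
By (a), $A\gamma=\nabla\F^*(-\xi)$ and $\gamma\in\partial G^*(A^*\xi)$. The two terms of the dual functional therefore have the opposite subgradients $-A\gamma$ and $A\gamma$ at $\xi$. Hence $\xi$ is a dual solution, and it is the only one because $\F^*$ is strictly convex.

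For $\eps=0$, the inclusion $A^*\xi\in\partial G(\gamma)$ means $c-A^*\xi\succeq0$ and $\inp{c-A^*\xi}\gamma=0$. For $\eps>0$, since $h'(0^+)=-\infty$, it means $\gamma\succ0$ and $\eps\log\gamma=A^*\xi-c$.
\end{proof}

\section{Convergence and stability of the primal trajectory}\label{sec:convergence}

We compare the error and the excess cost,
\[r(\eps)=\norm{\gamma(\eps)-\bar\gamma},\qquad\Delta(\eps)=\Cost_0(\gamma(\eps))-\Cost_0(\bar\gamma).\]

\subsection{Convergence}

The first step is the usual comparison argument, which also appears in \cite{NPT}.

\begin{proposition}\label{prop:conv}
We have $\gamma(\eps)\to\bar\gamma$ as $\eps\to0$, and
\begin{equation}\label{gap}
0\le\Delta(\eps)\le\eps\bigl(\Ent(\bar\gamma)-\Ent(\gamma(\eps))\bigr)\lesssim\eps.
\end{equation}
\end{proposition}

\begin{proof}
The three inequalities express the optimality of $\bar\gamma$, the optimality of $\gamma(\eps)$, and the bound $\Ent\ge-\abs I$. They give $\Ent(\gamma(\eps))\le\Ent(\bar\gamma)$, so the trajectory is bounded. By \eqref{gap} and lower semi-continuity, any cluster point at $0$ minimizes $\Cost_0$ and has entropy at most $\Ent(\bar\gamma)$. It therefore equals $\bar\gamma$.
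\end{proof}

\subsection{Stability}

\begin{lemma}\label{lem:sign}
Let $B$ be a linear map from $\R^I$ to a Euclidean space. There is a constant $C$ such that
\[\norm{u-v}\le C\norm{B(u-v)}\qquad\text{for all }u,v\succ0\text{ with }\log u-\log v\in\ran B^*.\]
\end{lemma}

\begin{proof}
For each of the finitely many sign vectors $\sigma\in\{-1,0,1\}^I$ that occur in $\ran B^*$, fix $\theta_\sigma$ such that $B^*\theta_\sigma$ has sign $\sigma$. Scale it so that the nonzero entries of $B^*\theta_\sigma$ have modulus at least $1$. The logarithm is strictly increasing, so $u-v$ has the same sign vector $\sigma$ as $\log u-\log v$. Hence
\[\norm{u-v}\le\norm{u-v}_1\le\inp{B^*\theta_\sigma}{u-v}\le\norm{\theta_\sigma}\,\norm{B(u-v)},\]
and we take $C=\max_\sigma\norm{\theta_\sigma}$.
\end{proof}

\begin{proposition}\label{prop:growth}
We have $r(\eps)^2\lesssim\Delta(\eps)$.
\end{proposition}

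\begin{proof}
Define $B\gamma=(A\gamma,\inp\kappa\gamma)\in E\oplus\R$, so that $B^*(\xi,t)=A^*\xi+t\kappa$. By \eqref{kkt}, $\log\gamma(\eta)\in\ran B^*$ for every $\eta>0$. Apply Lemma~\ref{lem:sign} to $\gamma(\eps)$ and $\gamma(\eta)$, and let $\eta\to0$. With $w=\gamma(\eps)-\bar\gamma$, this gives
\begin{equation}\label{angle}
r(\eps)^2\le C^2\bigl(\norm{Aw}^2+\inp\kappa w^2\bigr).
\end{equation}

It remains to bound the right-hand side. Since $\F^*$ is $\mathcal C^2$ and $\nabla\F^*(-\bar\xi)=A\bar\gamma$, there is $L>0$ such that
\[\F^*(\zeta-\bar\xi)-\F^*(-\bar\xi)\le\inp\zeta{A\bar\gamma}+\tfrac L2\norm\zeta^2\qquad\text{for }\norm\zeta\le1.\]
Take $\zeta=Aw/L$, which has norm at most $1$ for small $\eps$. The Fenchel--Young inequality at $A\gamma(\eps)$ and the equality (a) at $A\bar\gamma$ yield
\begin{align*}
\F(A\gamma(\eps))-\F(A\bar\gamma)
&\ge\inp{\zeta-\bar\xi}{A\gamma(\eps)}-\F^*(\zeta-\bar\xi)+\inp{\bar\xi}{A\bar\gamma}+\F^*(-\bar\xi)\\
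&\ge\inp{\zeta-\bar\xi}{Aw}-\tfrac L2\norm\zeta^2
=\tfrac1{2L}\norm{Aw}^2-\inp{A^*\bar\xi}w.
\end{align*}
Adding $\inp cw$, we get
\[\Delta(\eps)\ge\tfrac1{2L}\norm{Aw}^2+\inp\kappa w.\]
Both terms on the right are nonnegative, because $\inp\kappa w=\inp\kappa{\gamma(\eps)}\ge0$ by \eqref{kkt0}. Thus \eqref{angle} gives $r(\eps)^2\le C^2(2L+\Delta(\eps))\Delta(\eps)$, and $\Delta(\eps)\to0$ by \eqref{gap}.
\end{proof}

\section{Asymptotics for the plans and the potentials}\label{sec:asymptotics}

\subsection{Rate of the primal trajectory}

\begin{theorem}\label{thm:primal}
Under \textnormal{(H$_0$)--(H$_4$)}, we have $\norm{\gamma(\eps)-\bar\gamma}\lesssim\sqrt\eps$, and in fact
\[\norm{\gamma(\eps)-\bar\gamma}\lesssim\eps\log(1/\eps).\]
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:conv} and~\ref{prop:growth},
\begin{equation}\label{main}
r(\eps)^2\lesssim\eps\bigl(\Ent(\bar\gamma)-\Ent(\gamma(\eps))\bigr)\lesssim\eps.
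\end{equation}
This proves the first claim, which is \cite[Theorem~4.6]{NPT}.

For the second, we bound the entropy difference in terms of $r(\eps)$. Let $\eps<1$. The function $\abs{h'(\tau)}=\abs{\log\tau}$ is at most $\log(1/\eps)$ on $[\eps,1/\eps]$. On $(0,\eps)$ it exceeds this value by $\log(\eps/\tau)$, whose integral over $(0,\eps)$ is $\eps$. Hence
\begin{equation}\label{modulus}
\abs{h(s)-h(t)}\le\abs{s-t}\log(1/\eps)+\eps\qquad\text{for }s,t\in[0,1/\eps].
\end{equation}
The trajectory is bounded, so \eqref{main} and \eqref{modulus} give $r(\eps)^2\lesssim\eps\log(1/\eps)\,r(\eps)+\eps^2$. Either $r(\eps)\le\eps$, or division by $r(\eps)$ gives $r(\eps)\lesssim\eps\log(1/\eps)+\eps$.
\end{proof}

\subsection{Rate of the dual trajectory}

Let $I_0=\{i\in I:\kappa_i=0\}$ be the set of saturated constraints. By \eqref{kkt0}, $\bar\gamma$ vanishes outside $I_0$. Strict complementarity is the condition that $\bar\gamma_i>0$ for every $i\in I_0$.

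\begin{theorem}\label{thm:dual}
Assume \textnormal{(H$_0$)--(H$_4$)}.
\begin{enumerate}[(i)]
\item If strict complementarity holds, then $\norm{\xi(\eps)-\bar\xi}\lesssim\norm{\gamma(\eps)-\bar\gamma}\lesssim\eps$.
\item If it fails, then $\norm{\xi(\eps)-\bar\xi}\asymp\norm{\gamma(\eps)-\bar\gamma}\asymp\eps\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\nabla\F^*$ is injective by strict convexity, and it is $\mathcal C^1$ with invertible differential. By the inverse function theorem, its inverse is defined and Lipschitz near $A\bar\gamma$. Since $A\gamma(\eps)\to A\bar\gamma$, the first relations in \eqref{kkt0} and \eqref{kkt} give
\begin{equation}\label{dualprimal}
\norm{\xi(\eps)-\bar\xi}\lesssim r(\eps).
\end{equation}

(i) If $i\in I_0$, then $h$ is Lipschitz near $\bar\gamma_i>0$, so $\abs{h(\bar\gamma_i)-h(\gamma_i(\eps))}\lesssim r(\eps)$. If $i\notin I_0$, then $\bar\gamma_i=0$, and $\eps\log\gamma_i(\eps)\to-\kappa_i<0$ by \eqref{kkt} and \eqref{dualprimal}. So $\gamma_i(\eps)$ is exponentially small, and $\abs{h(\bar\gamma_i)-h(\gamma_i(\eps))}\lesssim\eps$ by \eqref{modulus}. Now \eqref{main} gives $r(\eps)^2\lesssim\eps\,r(\eps)+\eps^2$, whence $r(\eps)\lesssim\eps$.

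(ii) Choose $i$ with $\kappa_i=\bar\gamma_i=0$. By the second bound of Theorem~\ref{thm:primal}, $\gamma_i(\eps)\le r(\eps)\le\sqrt\eps$ for small $\eps$. Using \eqref{kkt} and \eqref{dualprimal}, we obtain
\[\tfrac12\eps\log(1/\eps)\le-\eps\log\gamma_i(\eps)=\bigl(A^*(\bar\xi-\xi(\eps))\bigr)_i\lesssim\norm{\xi(\eps)-\bar\xi}\lesssim r(\eps)\lesssim\eps\log(1/\eps).\qedhere\]
\end{proof}

\begin{remark}
Both theorems remain true if the entropy is taken relative to a positive measure such as $\mu\otimes\nu$, as in the introduction of \cite{NPT}. Up to a constant, this replaces $\Ent$ by $\Ent-\inp a\cdot$ for a fixed vector $a$, and $\log\gamma(\eps)$ by $\log\gamma(\eps)-a$ in \eqref{kkt}. The vector $a$ cancels in $\log\gamma(\eps)-\log\gamma(\eta)$, so Lemma~\ref{lem:sign} applies as before. Elsewhere it adds $O(r(\eps))$ to the entropy difference and $O(\eps)$ to $\eps\log\gamma_i(\eps)$, which changes only the constants.
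\end{remark}

\section{Examples}\label{sec:examples}

Strict complementarity can fail for each of the two penalties used in the numerical experiments of \cite{NPT}, both of which satisfy (H$_0$)--(H$_4$). Hence the rate $\eps\log(1/\eps)$ cannot be improved under these assumptions, for the plans or for the potentials.

\subsection{Kullback--Leibler divergence}

Place unit masses on $\X=\{1,3\}$ and $\Y=\{0,2\}$, and let $c(x,y)=\abs{x-y}^2$. Take $\F(p)=\sum_z h(p_z)$ for $p\succeq0$ and $\F=+\infty$ elsewhere, so that $\F^*(\zeta)=\sum_z e^{\zeta_z}$. With rows indexed by $\X$ and columns by $\Y$, we have
\[
c=\begin{pmatrix}1&1\\9&1\end{pmatrix},\qquad
\bar\xi=\bigl(\tfrac12,\tfrac12,\tfrac12,\tfrac12\bigr),\qquad
\kappa=\begin{pmatrix}0&0\\8&0\end{pmatrix},\qquad
\bar\gamma=e^{-1/2}\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\]
Indeed, these values satisfy \eqref{kkt0}, which identifies $\bar\xi$ as the dual solution by the proof of Proposition~\ref{prop:kkt}. Given $\bar\xi$, the relations \eqref{kkt0} prescribe the marginals of the plan and force its lower left entry to vanish, which determines it. The upper right entries of $\kappa$ and $\bar\gamma$ are both zero, so Theorem~\ref{thm:dual}(ii) applies.

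\subsection{Quadratic penalty}

Here the failure of the dual rate $\eps$ can be checked by hand. Let $\X,\Y$ be singletons, $c=2$, $q=(1,1)$ and $\F(p)=\frac12\norm{p-q}^2$. Then $\Cost_0(\gamma)=\gamma^2+1$, so $\bar\gamma=0$. Since $\nabla\F^*(\zeta)=q+\zeta$, the relations \eqref{kkt0} and \eqref{kkt} give
\[\bar\xi=q,\qquad\xi(\eps)=(1-\gamma(\eps))\,q,\qquad 2\gamma(\eps)=-\eps\log\gamma(\eps).\]
As $\gamma(\eps)\to0$, it follows that
\[\frac{\norm{\xi(\eps)-\bar\xi}}\eps=\frac{\sqrt2\,\gamma(\eps)}\eps=\frac{\abs{\log\gamma(\eps)}}{\sqrt2}\longrightarrow+\infty.\]

\end{document}
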